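# A Sharp Threshold for Detecting Weak Oscillating Dependence with Unknown Marginals, Attained by the Constrained Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gretton et al. showed that the constrained covariance (COCO) is very small on densities such as $1+2\beta\cos(2\pi lu)\cos(2\pi lv)$ when $l$ is large. We determine how many observations *any* independence test needs for this copula when $l$ and $\beta$ are known but the marginals are not. For fixed error probabilities and $\beta$ below a constant, the answer has order $\beta^{-2}+l/\beta$. When $\beta l\to\infty$ and $\beta(\log l)^8\to0$, the threshold for vanishing errors is sharp and lies at $n=2\pi l/\beta$. It is attained by COCO itself, computed on ranks with an explicit kernel. Finally, order $(1+\sqrt J)/h$ observations suffice for any known, positive $C^1$ copula density with Fisher information $J$ and squared Hellinger distance $h$ from independence. Up to constants, the oscillating example is therefore as hard as its smoothness allows.

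---

## 1 Introduction

Dependence is harder to detect when the joint density oscillates rapidly. Gretton et al. [9, Theorem 10] made this precise for COCO and related kernel criteria, by adding a product of two high order kernel eigenfunctions to a constant density. In the Fourier basis their example is

$$c_{l,\beta}(u,v)=1+\beta\varphi(u)\varphi(v),\qquad \varphi(u)=\sqrt2\cos(2\pi lu), \tag{1.1}$$

on $[0,1]^2$, with $l\in\mathbb N$ and $0<\beta\le1/2$. Their argument concerns fixed kernels. Indeed, if the marginals are known, the statistic $\sum\varphi(u_r)\varphi(v_r)$ detects (1.1) from order $\beta^{-2}$ observations for every $l$. An independence test must work without knowing the marginals, however. We ask how much of the difficulty is then unavoidable.

Two classical theories bear on this question. Against a fixed alternative, rank tests attain the best Bahadur slope [10, 11], so unknown marginals cost nothing to first order. These results are not uniform in $l$. Minimax theory [5, 13] leads to order $l/\beta^2$ observations at resolution $1/l$ and $L_2$ distance $\beta$. Its lower bounds mix over about $l^2$ unknown coefficients, and do not apply to one known copula. Rank tests against a different family, sparse Gaussian mixtures, are studied in [1]. We know of no published determination of the order or the constant of the sample size for (1.1).

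In Section 3, we show that COCO on ranks detects (1.1) with vanishing errors from $(1+\epsilon)2\pi l/\beta$ observations, provided $\beta l\to\infty$ and $\beta(\log l)^8\to0$. This covers $\beta=l^{-\gamma}$ for every $0<\gamma<1$. In Section 4, we show that no test can do so from $(1-\epsilon)2\pi l/\beta$ observations. That bound needs only $\beta$ small and $\beta l$ large, so it also applies to a small fixed $\beta$ as $l\to\infty$.

In Section 5, we bound the information lost by ranking, uniformly in the sample size, for all positive $C^1$ copula densities. It follows that, up to constants, no such density of comparable smoothness and strength is harder to detect than (1.1). It also gives the order of the sample size for all small $\beta$. The exact constant for fixed $\beta$ is left open.

## 2 Definitions and Background

A *copula density* is a density on $[0,1]^2$ with uniform marginals. We observe $n$ i.i.d. draws from it, after each coordinate has been passed through an unknown quantile function.

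**Definition 1 (Guaranteed power).** An *$\alpha$-test* is a measurable map $\Delta:[0,1]^{2n}\to[0,1]$ with $\mathbf E\Delta\le\alpha$ under every product distribution having a density. Its *guaranteed power* against $c$ is the infimum of $\mathbf E\Delta$ over distributions with copula density $c$ and absolutely continuous marginals.

**Definition 2 (Rank tests).** Let $U_1<\dots<U_n$ and $V_1<\dots<V_n$ be the ordered coordinates of the copula sample, whose points are then $(U_r,V_{\tau(r)})$ for a permutation $\tau$. A *rank test* is a function of $\tau$.

The permutation $\tau$ is observable, and its law does not depend on the marginals. Under independence, denoted by $\mathbf E_0$, it is uniform and independent of $(U,V)$. Its likelihood ratio under $c$ is therefore

$$L(\tau)=\mathbf E_0\Big[\prod_r c(U_r,V_{\tau(r)})\,\Big|\,\tau\Big]. \tag{2.1}$$

**Definition 3 (Empirical COCO [9]).** For a kernel $k(u,u')=\langle\Phi(u),\Phi(u')\rangle$, $\mathrm{COCO}_{\rm emp}$ is the largest empirical covariance between $f(u)$ and $g(v)$, over $f,g$ in the unit ball of its reproducing kernel Hilbert space. Equivalently, it is the operator norm of the empirical cross-covariance of $\Phi(u)$ and $\Phi(v)$.

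We write $\|\cdot\|$ for the operator norm, $\mathrm i=\sqrt{-1}$, and $C$ for constants that may change between occurrences. Throughout,

$$\mu=\frac{2\pi l}{n},\qquad \rho=\frac{\beta}{\mu}=\frac{n\beta}{2\pi l},\qquad m=n\mu^2,\qquad a_r=\varphi(U_r).$$

The threshold will be $\rho=1$. Both sides of it rely on comparing the phases $2\pi lU_r$ with a random walk.

**Lemma 4 (Phases as a random walk).** *For $q<n$, the law of $(2\pi lU_r)_{r\le q}$ has density at most $\sqrt{n/(n-q)}$ with respect to a walk started at $0$ with i.i.d. exponential steps of mean $\mu$.*

*Proof.* At $U_q=s$, the density ratio is $\frac{n!}{(n-q)!\,n^q}(1-s)^{n-q}e^{ns}$. Its maximum, at $s=q/n$, is $A_n/A_{n-q}$ with $A_k=k!e^k/k^k$. The sequence $A_k/\sqrt k$ decreases. □

## 3 A Rank Test Based on COCO

In this section and Appendices A.1–A.3, limits are taken with

$$\beta l\to\infty,\qquad \beta(\log l)^8\to0,\qquad \rho\to\rho_0\in(1,\infty). \tag{3.1}$$

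Then $m\to\infty$ and $\mu\log^8n\to0$.

Ranking adds a random walk to the phase of $\varphi$. This spreads the frequency $l$ into a Cauchy profile of half-width $m/4\pi$. We use a kernel whose spectrum has the same shape but is $\sqrt3$ times wider:

$$k(u,u')=\frac2n\sum_{|j-l|\le m\log m}\kappa(s_j)\cos\big(2\pi j(u-u')\big),\qquad \kappa(s)=\frac1{3+s^2},\quad s_j=\frac{4\pi(j-l)}m. \tag{3.2}$$

It does not depend on $\beta$. The general idea of reweighting a spectral method according to the prior on the signal appears in [2].

Let $\Phi_r\in\mathbb R^d$ be the feature vector at $r/n$, with coordinates $\sqrt{2\kappa(s_j)/n}$ times the cosine and sine of $2\pi jr/n$. Let $K$ be diagonal with each $\kappa(s_j)$ listed twice. Eventually $d\le5m\log m$, and all frequencies lie in $[l/2,2l]\subset(0,n/2)$. Orthogonality and Riemann sums give

$$\sum_r\Phi_r=0,\quad\sum_r\Phi_r\Phi_r^\top=K,\quad|\Phi_r|\le C\mu,\quad\frac{\operatorname{tr}K^p}m\to\frac1{2\pi}\int\kappa^p\,ds\quad(p\ge1). \tag{3.3}$$

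On the points $(r/n,\tau(r)/n)$ we thus have

$$\mathrm{COCO}_{\rm emp}=\frac\mu n\|N(\tau)\|,\qquad N(\tau):=\frac1\mu\sum_r\Phi_r\Phi_{\tau(r)}^\top .$$

The features vary slowly. For a unit vector $z$, the function $f(r)=\langle z,\Phi_r\rangle$ satisfies $\sum f(r)^2\le1$ and $\sum(f(r+1)-f(r))^2\le4\mu^2$. Split the ranks into intervals $Q$, called *blocks*, with lengths in $[b,2b]$, where $b\le1/\mu$. By Cauchy–Schwarz,

$$\sum_Q(\max_Qf-\min_Qf)^2\le8b\mu^2,\qquad\sum_Q\max_Qf^2\le18/b. \tag{3.4}$$

We require two results on random matrices. They apply to non-symmetric $X$ through the dilation $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$.

**Theorem 5 (Randomly matched sums [14, Corollary 10.3]).** *Let $(A_{rr'})_{r,r'\le s}$ be symmetric $d\times d$ matrices with sum zero and norms at most $R$. Put $v=s^{-1}\|\sum A_{rr'}^2\|$. For a uniform permutation $\tau$ and $t\ge0$,*

$$\mathbf P\Big(\lambda_{\max}\Big(\sum_rA_{r\tau(r)}\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{12v+4\sqrt2Rt}\Big).$$

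For $x_r,y_r\in\mathbb R^d$ of norm $O(\mu)$, centring the vectors and integrating this bound gives

$$\mathbf E\Big\|\sum_{r\le s}x_ry_{\tau(r)}^\top-\frac1s\sum_rx_r\sum_ry_r^\top\Big\|\le C\sqrt{v\log d}+C\mu^2\log d, \tag{3.5}$$

where $v=s^{-1}\max\{\|\sum x_rx_r^\top\|\sum|y_r|^2,\ \|\sum y_ry_r^\top\|\sum|x_r|^2\}$.

**Theorem 6 (Universality [6, Section 2.2.1]).** *Let $X$ be a fixed symmetric $d\times d$ matrix plus a sum of independent centred symmetric matrices of norm at most $R$. Let $X'$ be Gaussian with the same mean and covariance. Put $\sigma^2=\|\mathbf E(X-\mathbf EX)^2\|$ and $\sigma_*^2=\sup_{|z|=|z'|=1}\operatorname{var}(z^\top Xz')$. With probability at least $1-de^{-t}$,*

$$\big|\|X\|-\mathbf E\|X'\|\big|\le C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

Define $\xi=n^{-1/2}\sum_ra_r\Phi_r$, and define $\eta$ likewise from $V$. Let $G=m^{-1/2}K^{1/2}WK^{1/2}$, where $W$ has i.i.d. standard Gaussian entries. Let $\nu_0$ be the standard Cauchy law. The next three lemmas are proved in Appendices A.1–A.3.

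**Lemma 7 (Spectrum of the signal).** *For each integer $p\ge0$, $\xi^\top K^p\xi\to\int\kappa^{p+1}d\nu_0$ in probability, and likewise for $\eta$.*

**Lemma 8 (Gaussian approximation).** *For uniform $\tau$ and any sequence of deterministic matrices $Z$, $\|Z+N(\tau)\|-\mathbf E\|Z+G\|\to0$ in probability.*

**Lemma 9 (An outlying singular value).** *We have $\limsup\mathbf E\|G\|\le1/2$. There is $t>1/2$, depending only on $\rho_0$, such that $\liminf\mathbf E\|G+\rho\xi\eta^\top\|\ge t$ for all deterministic sequences $\xi,\eta$ having the limits in Lemma 7.*

**Theorem 10 (COCO succeeds above the threshold).** *Assume (3.1). Under independence, $\|N(\tau)\|\le1/2+o_P(1)$. Under $c_{l,\beta}$, $\|N(\tau)\|\ge t-o_P(1)$, with $t>1/2$ as in Lemma 9. Thresholding the rank COCO with kernel (3.2) therefore makes both error probabilities tend to zero, uniformly over continuous marginals.*

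*Proof.* The first claim follows from Lemmas 8 and 9. For the second, write

$$c_{l,\beta}(u,v)=(1-2\beta)+\beta\sum_\pm\big(1\pm\varphi(u)/\sqrt2\big)\big(1\pm\varphi(v)/\sqrt2\big).$$

This is a mixture of three product densities. Label each point $0$, $+$ or $-$ according to its component, and call it *marked* if its label is not $0$. Given the labelled order statistics on both axes, the matching within each class is uniform. Let $\tau_0$ result from rematching all marked points uniformly.

*The rematched sample is close to independent.* Condition on which $s$ observations are marked. Before rematching they have density $1+\varphi(u)\varphi(v)/2$. Afterwards their joint density is

$$\sum_{k=0}^s2^{-k}\binom sk^{-1}e_k\big(\varphi(u_1),\dots,\varphi(u_s)\big)\,e_k\big(\varphi(v_1),\dots,\varphi(v_s)\big),$$

where $e_k$ is the elementary symmetric polynomial. The terms are orthogonal under the uniform law, so the second moment is $\sum_k4^{-k}\le4/3$, as in the broken sample problem [3]. Events about $(U,V,\tau_0)$ whose probability vanishes under independence thus have vanishing probability here too. Under independence we may condition on $(U,V)$ and apply Lemmas 7–9. Hence

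$$\|N(\tau_0)+\rho\xi\eta^\top\|\ge t-o_P(1). \tag{3.6}$$

*Rematching removes a rank one term.* The matrix $\mu(N(\tau)-N(\tau_0))$ is the sum over class $+$, plus the sum over class $-$, minus the rematched sum. Each of these is a uniformly matched sum.

On each axis, ranks are marked independently with probability $2\beta$. Take $b=\lfloor1/\mu\rfloor$. Each block has a bounded expected number of marked ranks, so with probability tending to one no block has more than $\log n$. By (3.4), $\|\sum_{\rm marked}\Phi_r\Phi_r^\top\|\le C\mu\log n$. Then (3.5) applies with $v\le C\mu^3\log n$, and each of the three sums is within $o_P(\mu)$ of its conditional mean.

Let $X_\pm$ and $Y_\pm$ be the sums of the features of class $\pm$ on the two axes. Given $U$, the labels on the first axis are independent, with probabilities $\beta(1\pm a_r/\sqrt2)$. So $X_\pm$ has conditional mean $\pm\beta\sqrt{n/2}\,\xi$ and total variance at most $C\beta n\mu^2=o(\beta^2n)$. The same holds for $Y_\pm$ with $\eta$. Also $|\xi|,|\eta|\le1$, and each marked class has $\beta n(1+o_P(1))$ points.

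The conditional means of the first two sums are therefore both $\frac\beta2\xi\eta^\top+o_P(\beta)$, and that of the third is $o_P(\beta)$. This gives $N(\tau)=N(\tau_0)+\rho\xi\eta^\top+o_P(1)$, and (3.6) completes the proof. □

## 4 Limitations of All Independence Tests

### 4.1 General tests

We first show that nothing is gained by looking beyond the ranks. The use of Ramsey's theorem to force order invariance is familiar from decision tree complexity [16].

**Lemma 11 (Reduction to ranks).** *For every $\alpha$-test $\Delta$, copula density $c$ and $\epsilon>0$, there is a rank test $\Delta'$ with $\mathbf E_0\Delta'\le\alpha+\epsilon$ such that the guaranteed power of $\Delta$ against $c$ is at most $\mathbf E_c\Delta'+\epsilon$.*

*Proof.* Divide $[0,1]$ into $M$ equal cells. For increasing $n$-tuples $S,T$ of cells, let $\bar\Delta(S,T,\tau)$ be the mean of $\Delta$ when one point is uniform in each $S_r\times T_{\tau(r)}$ and the points are listed in random order. Colour $(S,T)$ by the function $\bar\Delta(S,T,\cdot)$, rounded down to multiples of $\epsilon/2$.

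The number of colours does not depend on $M$. By the product Ramsey theorem [8], for any $M'$ and large enough $M$, there are two sets of $M'$ cells within which all pairs $(S,T)$ have the same colour. Call this colour $\Delta'$, and take the marginals uniform on the unions of these two sets.

Let $\bar c$ be the average of $c$ over the $M'\times M'$ grid. Under $\bar c$, two points share a row or column with probability at most $n^2/M'$. Otherwise the conditional mean of $\Delta$ is within $\epsilon/2$ of $\Delta'(\tau)$. Since $\|c-\bar c\|_1\to0$, for large $M'$ the means of $\Delta$ and $\Delta'$ differ by at most $\epsilon$, under both $c$ and independence. □

### 4.2 Rank tests

We now bound $\mathbf E_0L^2$ for $c_{l,\beta}$. Let $(a'_r)$ be an independent copy of $(a_r)$, and put

$$S=\sum_ra_r,\qquad S'=\sum_ra'_r,\qquad X=\sum_ra_ra'_r.$$

The next lemma adapts the permanent bound of Han and Niles-Weed [12] to matrices that are not doubly stochastic.

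**Lemma 12 (Second moment).** *If $\delta:=4\beta+4\beta^2<1$, then*

$$\mathbf E_0L^2\le\frac1{1-\delta}\left(\mathbf E\exp\frac{\beta(S^2+S'^2)+\beta^2X^2}{2n(1-\delta)}\right)^2 .$$

*Proof.* Put $x_r=(1,\sqrt\beta a_r,\sqrt\beta a_r',\beta a_ra_r')$, and let $(y_r)$ be an independent copy of $(x_r)$. By (2.1), $\mathbf E_0L^2=\mathbf E\operatorname{perm}(\langle x_r,y_{r'}\rangle)/n!$. For a standard complex Gaussian $z\in\mathbb C^4$, Wick's formula and Cauchy–Schwarz give

$$\operatorname{perm}(\langle x_r,y_{r'}\rangle)=\mathbf E_z\prod_r(x_r^\top z)\overline{(y_r^\top z)}\le\sqrt{P(x)P(y)},\qquad P(x):=\mathbf E_z\prod_r|x_r^\top z|^2 .$$

Let $\Gamma=n^{-1}\sum x_rx_r^\top$ have eigenvalues $\gamma_0\ge\dots\ge\gamma_3$. Since $\gamma_0\ge1$ and $\operatorname{tr}\Gamma\le1+\delta$, the last three sum to at most $\delta$. The arithmetic–geometric mean inequality yields

$$P(x)\le\mathbf E_z(z^*\Gamma z)^n=n!\sum_{k_0+\dots+k_3=n}\gamma_0^{k_0}\cdots\gamma_3^{k_3}\le\frac{n!\,\gamma_0^n}{1-\delta}.$$

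The first row of $\Gamma$ is $(1,\bar x)$, with $\bar x=(\sqrt\beta S,\sqrt\beta S',\beta X)/n$. At a unit vector $(v_0,v)$, the quadratic form of $\Gamma$ is at most

$$v_0^2+2|v_0||\bar x||v|+\delta|v|^2\le1+|\bar x|^2/(1-\delta).$$

Hence $\gamma_0^n\le\exp(n|\bar x|^2/(1-\delta))$. Independence of $x$ and $y$ finishes the proof. □

As in spiked matrix models [17], we need a sub-Gaussian bound on the overlap $X$ with the correct constant. Write $Y\in\mathrm{SG}(\sigma,M)$ if $\mathbf Ee^{tY}\le Me^{\sigma^2t^2/2}$ for all real $t$. By Hölder's inequality, a sum of such variables has parameters $(\sum\sigma,\max M)$, whatever their dependence. Integrating over a Gaussian $t$ gives

$$\mathbf Ee^{\lambda Y^2/2}\le M(1-\lambda\sigma^2)^{-1/2}\qquad(0\le\lambda\sigma^2<1). \tag{4.1}$$

**Lemma 13 (Overlap of two walks).** *Let $\theta,\theta'$ be independent walks as in Lemma 4, with $\mu\le1$. Then*

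$$\sum_{r\le q}2\cos\theta_r\cos\theta_r'\in\mathrm{SG}\big(\sqrt q\,(\mu^{-1}+C\mu^{-1/2})+C\mu^{-2},\ 2\big).$$

The proof is in Appendix A.4.

**Theorem 14 (No test succeeds below the threshold).** *For each $\rho_0\in(0,1)$ there are $\beta_0>0$ and $B<\infty$ with the following property. If $\beta\le\beta_0$, $\beta l\ge1/\beta_0$ and $n\le2\pi\rho_0l/\beta$, then $\mathbf E_0L^2\le1+B$, and every $\alpha$-test has guaranteed power at most*

$$\alpha+\sqrt{B\alpha}$$

*against $c_{l,\beta}$. One can take $B\to0$ as $\rho_0\to0$.*

In particular, if the Type I error tends to zero in this range, the worst Type II error tends to one.

*Proof.* Subsampling cannot increase $\mathbf E_0L^2$, so take $n=\lfloor2\pi\rho_0l/\beta\rfloor$. It suffices to bound $\limsup\mathbf E_0L^2$ along arbitrary sequences with $\beta\to0$ and $\beta l\to\infty$. Along these, $\mu\to0$ and $m\to\infty$.

Fix $\epsilon\le1/4$ with $\rho_1:=\rho_0(1+\sqrt\epsilon)<1$. Split $X$ into its last $\lceil\epsilon n\rceil$ terms and the rest. Apply Lemma 4 to both copies of each part, using the reflection $u\mapsto1-u$ for the last part. Lemma 13 then gives $X\in\mathrm{SG}(\sigma,2/\epsilon)$ with

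$$\frac{\beta\sigma}{\sqrt n}\le\rho\big(1+\sqrt{\epsilon+1/n}\big)(1+C\sqrt\mu)+\frac{C\rho}{\sqrt m}\longrightarrow\rho_1 .$$

Each of $S,S'$ is a sum of $n$ i.i.d. centred variables bounded by $\sqrt2$, and so belongs to $\mathrm{SG}(\sqrt{2n},1)$.

In Lemma 12, apply Hölder's inequality with exponents $\beta^{-1/2}$, $\beta^{-1/2}$ and $(1-2\sqrt\beta)^{-1}$. By (4.1), the factors containing $S$ and $S'$ tend to one. Thus

$$\limsup\mathbf E_0L^2\le\limsup\Big(\mathbf Ee^{(1+o(1))\beta^2X^2/2n}\Big)^2\le\frac4{\epsilon^2(1-\rho_1^2)} .$$

If $\rho_0<1/3$, take $\epsilon=1/4$. Then (4.1) gives $\mathbf E\exp(\beta^2X^2/(18\rho_0^2n))\le10$ eventually. Jensen's inequality improves the preceding bound to $10^{18\rho_0^2}$, which tends to one as $\rho_0\to0$.

Finally, a rank test satisfies $\mathbf E_c\Delta'-\mathbf E_0\Delta'=\mathbf E_0[(L-1)\Delta']\le\sqrt{B\,\mathbf E_0\Delta'}$. Lemma 11 extends the power bound to all tests. □

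## 5 Bounds for General Densities

We now ask whether a different density could hide its dependence more efficiently. For a positive copula density $c\in C^1([0,1]^2)$, define

$$I=\int c\log c,\qquad h=1-\int\sqrt c,\qquad J=\int\frac{|\nabla c|^2}c .$$

The divergence $\mathbf E_c\log L$ equals $\log n!$ minus the sampling entropy studied in [15]. We bound it using the covering method for mutual information [18].

**Theorem 15 (Information lost by ranking).** *There is a universal $C$ such that, for all such $c$ and all $n$,*

$$0\le nI-\mathbf E_c\log L\le C(1+\sqrt J).$$

*If $h>0$, the rank test that rejects when $\log L\ge nh/2$ has total error probability at most $C(1+\sqrt J)/(nh)$.*

*Proof.* Write $\mathrm{MI}$ for mutual information, and put $\Lambda=\log\big(\prod_rc(U_r,V_{\tau(r)})/L(\tau)\big)$. The laws of $U$ and of $V$ do not depend on $c$. Hence $nI-\mathbf E_c\log L=\mathbf E_c\Lambda$ is the Kullback–Leibler divergence of the law of $(U,V,\tau)$ from the product of its three marginals. It is nonnegative, and equals

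$$\mathrm{MI}(U;\tau)+\mathrm{MI}(V;U,\tau)\le\mathrm{MI}(U;V,\tau)+\mathrm{MI}(V;U,\tau).$$

By symmetry it suffices to bound $\mathrm{MI}(U;Y)$, where $Y_r=V_{\tau(r)}$. Given $U$, the $Y_r$ are independent with densities $c(U_r,\cdot)$.

*Approximation.* Suppose a discrete message $Z=Z(U)$ specifies intervals $A_r\ni U_r$ in $[0,1]$, of length at most $w$. Let $c_A$ be the average of $c(u,\cdot)$ over $u\in A$. For $u\in A$, Cauchy–Schwarz gives

$$\int\frac{(c(u,v)-c_A(v))^2}{c_A(v)}\,dv\le\int\frac{(\int_A|\partial_uc|)^2}{c_A(v)}\,dv\le|A|\int_{A\times[0,1]}\frac{(\partial_uc)^2}c .$$

The left side bounds the Kullback–Leibler divergence of $c(u,\cdot)$ from $c_A$. A given $u$ lies in at most $2nw$ of the $A_r$ in expectation. Using $\prod_rc_{A_r}$ as a reference law for $Y$ given $Z$, and writing $H$ for entropy, we obtain

$$\mathrm{MI}(U;Y)\le H(Z)+\mathrm{MI}(U;Y\mid Z)\le H(Z)+2nw^2J. \tag{5.1}$$

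*The message.* Put $D_r=(n+1)U_r-r$ and $D_0=0$, and fix $\lambda>0$. Halve $\{1,\dots,n\}$ recursively until $D$ oscillates by at most $\lambda$ on each piece. Let $Z$ record the resulting tree, and $\lfloor D_r/\lambda\rfloor$ at the first index of each leaf. This permits $w=3\lambda/(n+1)$.

Represent $U_r=T_r/T_{n+1}$, where $T$ is a walk with standard exponential steps. Then $D_r=\mathbf E[T_r-r\mid U]$. By the inequalities of Jensen and Doob, the oscillation of $D$ on a piece of length $s$ has fourth moment at most $Cs^2$. The expected number of splits is therefore at most

$$C\sum_{k\ge0}n2^{-k}\min(1,4^k\lambda^{-4})\le Cn/\lambda^2 .$$

The tree can be encoded with one bit per node. The integer for a leaf starting at $r$ differs from its predecessor by at most $3+(D_r-D_{r-1})^2/\lambda^2$, and $\sum_r\mathbf E(D_r-D_{r-1})^2\le n$. Encoding these differences in signed unary shows that $H(Z)\le C(1+n/\lambda^2)$. Taking $\lambda^2=n/(1+\sqrt J)$ in (5.1) proves the first claim.

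*The test.* By Markov's inequality, the Type I error is at most $e^{-nh/2}$. Since $\mathbf E_c\prod c^{-1/2}=(1-h)^n$, we also have $\mathbf P_c(\sum\log c\le nh)\le e^{-nh/2}$. Finally, $\mathbf E_ce^{-\Lambda}=1$ implies $\mathbf E_c\max(\Lambda,0)\le\mathbf E_c\Lambda+1$, so $\mathbf P_c(\Lambda\ge nh/2)\le C(1+\sqrt J)/(nh)$. Adding the three bounds finishes the proof. □

**Corollary 16 (The oscillating density is extremal).** *Fix $\alpha\in(0,1/2)$. For all sufficiently small $\beta$ and all $l$, the least $n$ at which some $\alpha$-test has guaranteed power at least $1-\alpha$ against $c_{l,\beta}$ satisfies*

$$n\asymp\frac1{\beta^2}+\frac l\beta\asymp\frac{1+\sqrt J}h,$$

*with constants depending only on $\alpha$.*

*Proof.* For $\beta\le1/4$ we have $1/2\le c_{l,\beta}\le3/2$, so $h\asymp I\asymp\beta^2$ and $J\asymp\beta^2l^2$. Theorem 15 gives the upper bound.

With uniform marginals, the likelihood ratio of the full sample has second moment $(1+\beta^2)^n$, which forces $n\gtrsim\beta^{-2}$. Now choose $\rho_0$ in Theorem 14 so that $\alpha+\sqrt{B\alpha}<1-\alpha$. This forces $n\gtrsim l/\beta$ when $\beta l\ge1/\beta_0$. In the remaining case $l/\beta\lesssim\beta^{-2}$. □

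The term $\sqrt J$ in the information bound is also of the right order. At $n=\lfloor\pi l/\beta\rfloor$, with $\beta$ small and $\beta l$ large, Theorem 14 gives $\mathbf E_c\log L\le\log(1+B)$, while $nI\asymp\sqrt J$.

## A Proofs

### A.1 Spectrum of the signal

We prove Lemma 7. Put $\omega_r=\exp(\mathrm i(2\pi lU_r-\mu r))$ and $\hat\omega(j)=n^{-1}\sum_r\omega_re^{-2\pi\mathrm ijr/n}$ for $-n/2<j\le n/2$. Let $\nu$ be the random probability measure with mass $|\hat\omega(j)|^2$ at $4\pi j/m$. With indices taken cyclically, its characteristic function satisfies

$$\hat\nu(k\mu^2/2)=\frac1n\sum_r\omega_{r+k}\overline{\omega_r}.$$

Suppose $k\ge0$ and $k\mu^2$ is bounded, so that $k/n\to0$. For the walk of Lemma 4, each term that does not wrap around has mean

$$e^{-\mathrm i\mu k}(1-\mathrm i\mu)^{-k}=e^{-k\mu^2/2}+o(1).$$

Terms at least $k$ apart are independent, so their average has variance $O(k/n)$. Apply Lemma 4 to the first $\lfloor(1-\epsilon)n\rfloor$ phases and then let $\epsilon\to0$. This gives $\mathbf E|\hat\nu(x)-e^{-|x|}|\to0$, uniformly over bounded $x\in(\mu^2/2)\mathbb Z$.

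For tightness, let $k_0=\lceil\epsilon/\mu^2\rceil$. The average of $\cos(2\pi jk/n)$ over $1\le k\le k_0$ is at most $1/2$ when $|j|\ge n/k_0$. Averaging $1-\operatorname{Re}\hat\nu$ therefore gives $\mathbf E\nu(|s|\ge4\pi/\epsilon)\le\epsilon+o(1)$. Tightness extends the convergence of $\hat\nu$ to all real $x$. Thus $\nu\to\nu_0$ weakly, in probability.

The two coordinates of $\xi$ at frequency $j$ have total square

$$\kappa(s_j)\,\big|\hat\omega(j-l)+\overline{\hat\omega(-j-l)}\big|^2 .$$

The terms $\hat\omega(-j-l)$ have total square at most $\nu(|s|\ge2/\mu)=o_P(1)$. Hence $\xi^\top K^p\xi=\int\kappa^{p+1}d\nu+o_P(1)$, as required. □

### A.2 Gaussian approximation

We prove Lemma 8. Draw $n$ i.i.d. uniform ranks, independently of $\tau$, and use blocks with $b=\lfloor\mu^{-4/5}\rfloor$. By Bernstein's inequality, with probability tending to one, the number of draws in every block is within $\sqrt b\log n$ of its length.

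List the draws as $g(1),\dots,g(n)$, with $g(r)$ in the block of $r$ for as many $r$ as possible. On the event above, $g$ moves at most $\sqrt b\log n$ indices into or out of each block. For $y_r=\Phi_r-\Phi_{g(r)}$, the two bounds in (3.4) give

$$\Big\|\sum_ry_ry_r^\top\Big\|\le Cb^2\mu^2+Cb^{-1/2}\log n\le C\mu^{2/5}\log n .$$

The trace is at most $d$ times this. Apply (3.5) with $x_r=\Phi_r$ and $v\le C\mu^{12/5}\log^2n$. Since $\mu^{2/5}\log^3n\to0$,

$$N(\tau)=\frac1\mu\sum_r\Phi_r\Phi_{g(\tau(r))}^\top+o_P(1).$$

The ranks $g(\tau(r))$ are a uniform shuffle of an i.i.d. sample, and so are i.i.d. The summands, including the factor $1/\mu$, are therefore independent and centred, with norm at most $C\mu$. By (3.3), their sum has the covariance of $G$. Theorem 6 applies with $\sigma\le C$, $\sigma_*\le Cm^{-1/2}$ and $t=2\log(2d)$. Its error term tends to zero. □

### A.3 The outlying singular value

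We prove Lemma 9.

*The noise.* We use the Gaussian comparison underlying [7]. Let $f,g$ range over the ellipsoid $\{f:f^\top K^{-1}f\le1\}$. Let $z_0\in\mathbb R$ and $z,z'\in\mathbb R^d$ be independent standard Gaussians. The processes

$$f^\top Wg+|f||g|z_0\qquad\text{and}\qquad|g|f^\top z+|f|g^\top z'$$

have equal variances. The first covariance exceeds the second by $(|f||f'|-f^\top f')(|g||g'|-g^\top g')\ge0$. By the inequalities of Slepian and Jensen,

$$\mathbf E\|G\|\le m^{-1/2}\,\mathbf E\sup_{f,g}\big(|g|f^\top z+|f|g^\top z'\big).$$

Let $D=K^{-1}/2-\mathrm{Id}$, whose diagonal entries are $(1+s_j^2)/2$. Put $q=z^\top D^{-1}z/m$, and define $q'$ likewise. Then

$$m^{-1/2}|g|f^\top z\le\tfrac12f^\top Df+\tfrac12q|g|^2\le\tfrac14-\tfrac12|f|^2+\tfrac12q|g|^2 .$$

Adding the symmetric bound gives $\mathbf E\|G\|\le\frac12+\mathbf E|q-1|+\mathbf E|q'-1|$. Here $\mathbf Eq\to\frac1{2\pi}\int\frac{2\,ds}{1+s^2}=1$ and $\operatorname{var}q=O(1/m)$. This proves the first claim.

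Since $\|G\|$ is $m^{-1/2}$-Lipschitz in $W$, it is at most $1/2+o_P(1)$, and each of its moments is bounded.

*The signal.* We use a resolvent criterion, as in [4]. For $w\in(1,\sqrt3)$, put $t=(2w(3-w^2))^{-1/2}>1/2$. As $w\downarrow1$ we have $tw(1+w)\to1$, so we may fix $w$ with $tw(1+w)<\rho_0$.

On the event $\|G\|<t$, let $\mathcal R=(t-\mathcal G)^{-1}$, where $\mathcal G$ is the dilation of $G$. Put $e_1=(\xi,0)$, $e_2=(0,\eta)$ and $p_{jk}=e_j^\top\mathcal Re_k$. Take

$$v=\mathcal R\big(e_1/\sqrt{p_{11}}+e_2/\sqrt{p_{22}}\big),\qquad\chi=1+p_{12}/\sqrt{p_{11}p_{22}} .$$

Then $v^\top(t-\mathcal G)v=2\chi$, while the dilation of $\rho\xi\eta^\top$ has quadratic form $2\rho\sqrt{p_{11}p_{22}}\,\chi^2$ at $v$. Therefore

$$\rho\big(\sqrt{p_{11}p_{22}}+p_{12}\big)>1\quad\Longrightarrow\quad\|G+\rho\xi\eta^\top\|>t. \tag{A.1}$$

Expand

$$p_{11}=\sum_{k\ge0}t^{-2k-1}\xi^\top(GG^\top)^k\xi,\qquad p_{12}=\sum_{k\ge0}t^{-2k-2}\xi^\top(GG^\top)^kG\eta .$$

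Each term has variance $O_k(1/m)$ by the Gaussian Poincaré inequality. The terms of $p_{12}$ have mean zero, and they decay geometrically with probability tending to one. Thus $p_{12}=o_P(1)$.

The terms of $p_{11}$ are nonnegative, and $\mathbf E(GG^\top)^k$ is diagonal by sign symmetry. Every Wick pairing contributes nonnegatively to its diagonal. Keeping only the non-crossing pairings gives a polynomial in $K$. Decomposing according to the partner of the first factor, and using (3.3), shows that its coefficients converge to those of $P_k$, where

$$P_0=1,\qquad P_k(x)=x\sum_{j=0}^{k-1}\gamma_jP_{k-1-j}(x),\qquad\gamma_j=\frac1{2\pi}\int\kappa P_j(\kappa)\,ds .$$

Put $R(s)=\kappa\sum_kt^{-2k-1}P_k(\kappa)$ and $\gamma=\frac1{2\pi}\int R\,ds$, allowing infinite values. Truncating the series shows that $p_{11}$ exceeds any fixed number below $\int R\,d\nu_0$, with probability tending to one. The same holds for $p_{22}$.

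The recursion gives $tR/\kappa=1+\gamma R$. If $\gamma=\infty$, then $R=\infty$. Otherwise positivity and integrability force, almost everywhere,

$$R(s)=\frac1{t(\tilde w^2+s^2)},\qquad\gamma=t(3-\tilde w^2)=\frac1{2t\tilde w}$$

for some $\tilde w>0$. Then $\tilde w(3-\tilde w^2)=w(3-w^2)$, which implies $\tilde w\le w$. In both cases,

$$\int R\,d\nu_0\ge\int\frac{ds}{\pi t(1+s^2)(w^2+s^2)}=\frac1{tw(1+w)}>\frac1{\rho_0}.$$

The condition in (A.1) thus holds with probability tending to one. □

### A.4 Overlap of two walks

We prove Lemma 13, treating separately the two terms of $2\cos\theta\cos\theta'=\cos(\theta-\theta')+\cos(\theta+\theta')$.

*The difference.* On the circle, $\theta-\theta'$ has a self-adjoint transition operator $T$ with eigenvalues $(1+j^2\mu^2)^{-1}$. Use the uniform probability measure. For $f$ with Fourier coefficients $f_j$,

$$\Big|\int|f|^2\cos\Big|\le\sum_{j\ne0}|f_j||f_{j-\operatorname{sgn}j}|\le\sqrt2\,\|f'\|_2\|f\|_2 .$$

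Since $e^{t\cos x}\le\cosh t\,(1+\tanh t\cos x)$, it follows that

$$\int e^{t\cos}|f|^2\le\cosh t\,\Big(1+\frac{t^2}{2\mu^2}\Big)\big(\|f\|_2^2+\mu^2\|f'\|_2^2\big).$$

The last factor is $\|T^{-1/2}f\|_2^2$. Hence $\|T^{1/2}e^{t\cos}T^{1/2}\|\le\exp(t^2(1+\mu^{-2})/2)$.

After $k=\lceil\mu^{-2}\rceil$ steps, the walk has a density $p$ with $\|p\|_2^2\le\sum_j(1+j^2)^{-2}\le2$. For $q>k$, using $T1=1$,

$$\mathbf E\exp\Big(t\sum_{k<r\le q}\cos(\theta_r-\theta_r')\Big)=\big\langle T^{1/2}p,(T^{1/2}e^{t\cos}T^{1/2})^{q-k}1\big\rangle\le\sqrt2\,e^{qt^2(1+\mu^{-2})/2}.$$

A variable bounded by $k$ belongs to $\mathrm{SG}(k,2)$, which accounts for the first $\min(k,q)$ terms.

*The sum.* The walk $\psi=\theta+\theta'$ has steps $\mu g_r$, where the $g_r$ are i.i.d. $\mathrm{Gamma}(2,1)$. Put $\zeta=\mathbf Ee^{\mathrm i\mu g_r}=(1-\mathrm i\mu)^{-2}$, so that $|1-\zeta|\ge\mu$. The variables

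$$M_r=\frac{e^{\mathrm i\psi_r}-\zeta e^{\mathrm i\psi_{r-1}}}{1-\zeta}$$

are martingale differences, and $|\sum_{r\le q}(e^{\mathrm i\psi_r}-M_r)|\le2/\mu$.

Moreover $|M_r|\le\min(2/\mu,\,g_r+1)$, so $|M_r|^2\le2(g_r+1)/\mu$. As $g_r$ is independent of the past and has exponential tails, $\operatorname{Re}M_r$ is conditionally sub-Gaussian with variance proxy $C/\mu$. Thus $\sum_{r\le q}\cos\psi_r\in\mathrm{SG}(C\sqrt{q/\mu}+2/\mu,\,2)$. Adding the two parts proves the lemma. □
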